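\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\nn}{\mathfrak{n}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\adj}{adj}

\title{The Minimal Width of Spectral Higher-Order Neural Networks\\ for Exact Representation of Multivariate Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Spectral higher-order neural networks (\textsc{shonn}s) are universal approximators because they can output every polynomial map exactly. The original construction spends one neuron per monomial, so its width grows with the degree of the target. We determine how far the width can be reduced when the depth is unrestricted. For $n\ge2$ inputs and any number $\nu$ of outputs, the least width at which triadic networks represent all polynomial maps is $n+\nu$. This holds both in direct space and under the spectral parametrization with arbitrary nonzero frozen entries. Our main result is the lower bound. It extends to polynomial layers of any fixed degree and to arbitrary smooth activations, and it already applies to matching finitely many derivatives at one point. In contrast, width $\nu$ suffices for all polynomial maps when $n=1$ and $\nu\ge3$, and for almost all of them when $\nu\ge3n+1$.
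\end{abstract}

\section{Introduction}

In a higher-order neural network (\textsc{honn}), a neuron responds to products of the incoming signals as well as to their weighted sum~\cite{GM,Chrysos}. Without activation functions, such a network computes a polynomial map. Peri, Carletti, Fanelli and Febbe~\cite{PCFF} recently introduced \textsc{shonn}s, whose layers are quadratic, or \emph{triadic}, and have only $O(N^2)$ trainable parameters for $N$ neurons. They prove universality by showing that every polynomial map is represented exactly. For a target of degree $m$ in $n$ variables, their construction stores all $\binom{m+n}{n}$ monomials in one layer. The role of depth, which limits the degree, was examined further in~\cite{PFF}. The width that exact representation really requires was not determined.

Minimal widths have mostly been studied for uniform \emph{approximation} of maps $\R^n\to\R^\nu$. Width $n+\nu$ suffices for the ReLU~\cite{HS}, and width $n+\nu+2$ for any non-affine polynomial activation~\cite{KL}. These constructions keep a copy of the input next to the growing output. For approximation this is not always necessary~\cite{Hwang}. The lower bound $\max(n,\nu)$ holds for every activation~\cite{Cai}. Chu and Weinkove~\cite{CW}, extending~\cite{HS,Hwang}, obtain $n+\min(n,\nu)$ for $n\in\{2,3,4,7,8\}$ and continuous monotone activations. Their argument approximates the layers by injective maps, which cannot be done for general triadic layers. A second line of work asks which polynomial architectures fill the whole space of forms of their output degree~\cite{KTB,DR}, and finds that a narrow layer can prevent this. There, the degree of the target is tied to the depth. Here the target is fixed first and the depth is free, so the total number of parameters gives no obstruction.

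We show that, for $n\ge2$ and every $\nu$, representing all polynomial maps exactly takes width $n+\nu$. Sufficiency is an adaptation to frozen spectral layers of known ideas, due to Derksen~\cite[Theorem~5.2.1]{vdE} and to Ben-Or and Cleve~\cite{BC}. Necessity is the main contribution. It says that no way of overwriting the input during the computation saves even one neuron, whatever the depth and for any fixed order of the interactions.

Section~\ref{sec:results} describes the results and Section~\ref{sec:discussion} their limits. The two bounds are proved in Section~\ref{sec:methods}. The appendices treat two situations in which fewer neurons are enough.

\section{Results}\label{sec:results}

\subsection{Triadic Layers and Their Width}

A \emph{network} is a composition $\mathcal N=Q_L\circ\dots\circ Q_1$ of layers $Q_\ell:\R^{N_{\ell-1}}\to\R^{N_\ell}$, with $N_0=n$ and $N_L=\nu$. Its \emph{depth} is $L$ and its \emph{width} is $\max_{0\le\ell\le L}N_\ell$. Biases are not counted as neurons. A triadic layer in \emph{direct space} is an arbitrary map of degree at most two,
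\begin{equation}\label{eq:triadic}
y_k=b_k+\sum_i w_{ki}x_i+\sum_{i\le j}\tilde w_{kij}x_ix_j .
\end{equation}
In a \emph{spectral} layer~\cite{PCFF} the weights have the form
\begin{equation}\label{eq:spectral}
w_{ki}=\bigl(\lambda_i^{(in)}-\lambda_k^{(out)}\bigr)\phi_{ki},\qquad
\tilde w_{kij}=\bigl(\tilde\lambda_{ij}^{(in)}-\tilde\lambda_k^{(out)}\bigr)\tilde\phi_{kij}.
\end{equation}
The tensor $\tilde\phi$ is frozen and all other quantities are trainable, so the affine part of the layer is arbitrary. We assume throughout that the frozen entries are nonzero, as happens almost surely under a continuous initialization. They are otherwise arbitrary and may change from layer to layer.

\subsection{The Minimal Width}

Let $N_{\min}(n,\nu)$ be the least $N$ such that every polynomial map $\R^n\to\R^\nu$ equals a triadic network of width at most $N$. For both parametrizations we prove
\begin{equation}\label{eq:main}
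N_{\min}(n,\nu)=n+\nu\qquad\text{for all }n\ge2,\ \nu\ge1 .
\end{equation}
The upper bound is Theorem~\ref{th:upper}. When $n+\nu\ge4$, it represents all maps of degree at most $m$ with $O(m^n)$ layers, which is the optimal order for fixed $n$ and $\nu$. The lower bound is Corollary~\ref{cor:lower}. It provides one polynomial map, with integer coefficients, that no narrower network of any depth computes.

\subsection{Beyond Triadic Interactions}\label{sec:beyond}

For $n\ge2$, the lower bound remains true for networks that freely mix the following kinds of layers:
\begin{itemize}
\item[(a)] polynomial layers of degree at most a fixed $r$;
\item[(b)] layers $y_k=\sigma_k(b_k+\sum_i w_{ki}x_i)$, where each neuron has its own arbitrary smooth activation $\sigma_k$;
\item[(c)] layers $y_k=\sum_I f_{k,I}(x_I)$, where $I$ runs over the sets of at most $n-1$ neurons and the couplings $f_{k,I}$ are arbitrary smooth functions.
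\end{itemize}
Here smooth means $C^\infty$. Below width $n+\nu$, these networks cannot even reproduce the Taylor polynomial of the target at the origin. The number $n-1$ in (c) is sharp, because one layer with arbitrary couplings among $n$ neurons computes any smooth target.

All of this follows from a quantitative statement, Theorem~\ref{th:lower}. For $n\ge2$, a network of width below $n+\nu$ can reach all maps of degree at most $m$ only if a \emph{single layer} is allowed $\Omega(m^n)$ degrees of freedom. Up to a factor depending on $n$ and $\nu$, this is the cost of writing out the whole target in one layer. At width $n+\nu$, a bounded number of parameters per layer is enough.

\subsection{When Fewer Neurons Suffice}

Formula~\eqref{eq:main} fails for a single input: $N_{\min}(1,\nu)=\nu$ for every $\nu\ge3$ (Appendix~\ref{app:one}). It is also essential that \emph{all} polynomial maps be represented. If $\nu\ge3n+1$, almost every polynomial map of a given degree is computed at width $\nu$, and this width gives universal approximation (Appendix~\ref{app:generic}). For $n\ge2$ and $\nu\ge3n+1$, exact representation therefore costs precisely $n$ more neurons than approximation.

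\section{Discussion}\label{sec:discussion}

For multivariate inputs, the width $\binom{m+n}{n}$ in the representation theorem of~\cite{PCFF} can be replaced by $n+\nu$, and by no smaller number independent of $m$. Freezing the triadic eigenvectors costs nothing in this respect: neither training them nor raising the order of the interactions lowers the minimal width.

The lower bound concerns exact representation and matching of derivatives. It is not a lower bound for uniform approximation, and Appendix~\ref{app:generic} shows that in general it cannot be made into one. The hard targets are the points outside a hypersurface in an explicit linear space. We do not exhibit an individual one, and we have not optimized their degree. The only pair for which $N_{\min}$ remains undetermined is $(n,\nu)=(1,2)$, where it equals $2$ or $3$.

\section{Methods}\label{sec:methods}

\subsection{Expressiveness at Width $n+\nu$}

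\begin{theorem}\label{th:upper}
Let $n+\nu\ge3$. Every polynomial map $F:\R^n\to\R^\nu$ is computed by a spectral network of width $n+\nu$, whatever the nonzero frozen entries. If $n+\nu\ge4$ and $\deg F\le m$, then depth $8n\nu\binom{m+n}{n}+1$ suffices.
\end{theorem}

A triadic layer of width $N$ has at most $N\binom{N+2}{2}$ weights, while the maps of degree at most $m$ form a space of dimension $\nu\binom{m+n}{n}$. The depth bound is thus optimal up to a factor depending only on $n$ and $\nu$.

We refer to the coordinates of $\R^N$ as \emph{registers}. A \emph{gate} is a map $\R^N\to\R^N$ of the form $z\mapsto Az+b+z_iz_j\,u$, with $i<j$ and $u\ne0$.

\begin{lemma}\label{lem:gates}
Consider an affine map $\R^n\to\R^N$, followed by $s$ gates interleaved with affine maps of $\R^N$, followed by an affine map $\R^N\to\R^\nu$. This composition is a spectral network of depth $2s+1$ whose hidden layers have size $N$.
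\end{lemma}

\begin{proof}
Setting all the $\tilde\lambda$ to zero gives any affine layer. For a gate, set $\tilde\lambda^{(in)}_{ij}=1$ and all other $\tilde\lambda$ to zero. The quadratic part of the layer becomes $z_iz_j\,\tilde u$, where $\tilde u=(\tilde\phi_{kij})_k\neq0$. Choose an invertible matrix $U$ with $Uu=\tilde u$, and take $U(Az+b)$ as the affine part. The layer computes the gate followed by $U$, and the next affine layer undoes $U$.
\end{proof}

The first assertion of the next lemma is a form of Derksen's theorem~\cite[Theorem~5.2.1]{vdE}. The device of borrowing an occupied register and restoring it afterwards is that of Ben-Or and Cleve~\cite{BC}.

\begin{lemma}\label{lem:shear}
Let $N\ge3$, let $h$ be a polynomial of degree at most $m$ in $q$ of the registers, and let $y$ be another register. The \emph{shear} $y\mapsto y+h$, which fixes all other registers, is a composition of gates and affine maps. If $N\ge4$, at most $4m\binom{m+q-1}{q-1}$ gates are needed.
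\end{lemma}

\begin{proof}
Choose $\binom{m+q-1}{q-1}$ linear forms $\ell_i$ whose $m$-th powers are a basis of the forms of degree $m$ in $q$ variables. By differentiation, their $j$-th powers span the forms of degree $j$ for every $j\le m$. Hence $h=\sum_ih_i(\ell_i)$ with univariate $h_i$ of degree at most $m$. After a linear change of registers, it is enough to treat $h=h(a)$ for a single register $a$.

Let $b$ be a third register. We claim that $\gamma a^j$ can be added to either $y$ or $b$, for all $\gamma\in\R$ and $j\ge0$. For $j\le1$ this is an affine map. The sequence
\[
y\mapsto y-ab,\qquad b\mapsto b+\gamma a^j,\qquad y\mapsto y+ab,\qquad b\mapsto b-\gamma a^j
\]
adds $\gamma a^{j+1}$ to $y$. The claim follows by symmetry and induction, and it gives the first assertion.

If $N\ge4$, let $c$ be a fourth register. The map $(b,c)\mapsto(ab+c,b)$ is a gate, and so is its inverse $(b,c)\mapsto(c,b-ac)$. After $j$ applications, register $b$ holds $P_j(a)b+P_{j-1}(a)c$, where $P_{-1}=0$, $P_0=1$ and $P_{j+1}=aP_j+P_{j-1}$. Since $P_j$ is monic of degree $j$, we can write $h=\sum_{j=0}^m\gamma_jP_j$. Apply the gate $m$ times, adding $\gamma_j$ times register $b$ to $y$ at stage $j=0,\dots,m$, and then apply the inverse $m$ times. This uses $2m$ gates and adds $h(a)b+h^*(a)c$ to $y$, where $h^*=\sum_j\gamma_jP_{j-1}$. Run the procedure once with $b$ shifted by $1$. Shift $b$ back and run it again with the opposite $\gamma_j$. The net effect is $y\mapsto y+h(a)$.
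\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Map $x$ to $(x,0)\in\R^{n+\nu}$, apply the $\nu$ shears $y_k\mapsto y_k+F_k(x)$, and project onto $y$. Lemmas~\ref{lem:gates} and~\ref{lem:shear} turn this into a spectral network. The depth bound follows from $m\binom{m+n-1}{n-1}\le n\binom{m+n}{n}$.
\end{proof}

\subsection{Lack of Expressiveness Below Width $n+\nu$}

In this subsection $n\ge2$ and $M=n+\nu-1$. Let $R=\R[x_1,\dots,x_n]$ and $\mm=(x_1,\dots,x_n)$. The \emph{order} $\ord f$ is the lowest degree of a monomial of $f$, with $\ord 0=\infty$. Put
\[
d(j)=\dim R/\mm^j=\binom{n+j-1}{n},\qquad B=\binom{M+5n-1}{M}.
\]
For an integer $t\ge1$, the targets will be taken from the space
\[
T_t=\{F\in R^\nu:\ \text{every monomial of $F$ has degree at least $4t$ and less than $5t$}\}.
\]
Define
\begin{equation}\label{eq:gamma}
\Gamma(t)=d(5t)-d(4t)-n\,d(2t+1)-\nu B(5t)^{n-1}
=\frac{5^n-4^n-n2^n}{n!}\,t^n+O(t^{n-1}).
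\end{equation}
The leading coefficient is positive, because $5^n-4^n>n4^{n-1}\ge n2^n$ for $n\ge2$.

Let $\mathcal Q$ be a class of smooth layers between spaces of dimension at most $M$. By a \emph{$p$-parameter family} we mean a family $(Q_\theta)_{\theta\in\R^p}$ of polynomial maps of bounded degree, without constant term, whose coefficients are polynomials in $\theta$. We say that $\mathcal Q$ has \emph{$p$ degrees of freedom below order $K$} if there are finitely many such families with the following property: for each $Q\in\mathcal Q$ and each point $a$, some member of one of them satisfies
\[
Q(a+z)-Q(a)=Q_\theta(z)+O(|z|^K).
\]

\begin{theorem}\label{th:lower}
Let $n\ge2$, and let $\mathcal Q$ have $p<\Gamma(t)$ degrees of freedom below order $5t$. There is a nonzero polynomial function $\Psi$ on $T_t$ with the following property. If $F\in T_t$, and some network $\mathcal N$ with layers in $\mathcal Q$, of width less than $n+\nu$ and of any depth, satisfies
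\begin{equation}\label{eq:match}
\mathcal N(x)=F(x)+O(|x|^{5t})\qquad(x\to0),
\end{equation}
then $\Psi(F)=0$.
\end{theorem}

A simple case explains the strategy. Suppose that a network keeps $x$ in $n$ registers for a while, and then one layer discards it. Before that layer, only $\nu-1$ registers are available to accumulate functions of $x$, which is one too few. After that layer, $x$ is no longer available to build the missing function. The layer in between must supply the difference by itself.

A general network may scramble the input and lose it gradually, so we need to measure how much of it is left. For a polynomial map $G$ on $\R^n$ with Jacobian matrix $G'$, let
\[
\omega(G)=\text{the least order of an $n\times n$ minor of }G',
\]
with $\omega(G)=\infty$ if there is no nonzero minor of that size. We will cut the network at the layer where $\omega$ first exceeds $t$. Lemma~\ref{lem:before} bounds the contribution of all the layers before the cut, and Lemma~\ref{lem:after} that of all the layers after it.

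Counting Taylor coefficients to rule out superpositions goes back to Hilbert~\cite{Hilbert}. Splitting a variation into a source part and a target part is standard since Mather~\cite{Mather}, and so is counting dimensions by initial exponents~\cite{KK}. The choice of the cut and the two lemmas are what make the count independent of the depth.

\begin{lemma}[Before the cut]\label{lem:before}
Let $G\in R^q$ with $q\le M$ and $\omega(G)\le t$. Let $J$ be a $\nu\times q$ matrix over $R$ such that all entries of $JG'$ have order at least $4t-1$. Then the image of $T_t$ in the vector space
\[
R^\nu/\bigl(JR^q+\mm^{5t}R^\nu\bigr)
\]
has dimension at least $d(5t)-d(4t)-n\,d(2t+1)$.
\end{lemma}

\begin{proof}
Reorder the components of $G$, and the columns of $J$ accordingly, so that the top $n\times n$ block $P$ of $G'$ has a determinant $\Delta$ of order $\delta\le t$. Split $J=(J_0\mid J_1)$, where $J_0$ has $n$ columns. The matrix $J_1$ has at most $\nu-1$ columns, so there is a nonzero row vector $\rho\in R^\nu$ with $\rho J_1=0$. Let $\rho_k$ be an entry of $\rho$ of least order, and put $s=\ord\rho_k$.

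The entries $u_1,\dots,u_n$ of the row vector $u=\rho JG'=\rho J_0P$ have order at least $s+4t-1$. Since $\Delta\rho J_0=u\adj P$, we have
\[
\Delta\,\rho Jz\in(u_1,\dots,u_n)\qquad\text{for every }z\in R^q .
\]
Let $e_k$ be the $k$-th unit vector, and let $S$ be the space of those $f\in R$ for which $fe_k$ lies both in $T_t$ and in $JR^q+\mm^{5t}R^\nu$. Multiplying $fe_k$ by $\Delta\rho$ shows that each $f\in S$ satisfies
\[
\Delta\rho_kf\equiv\sum_{i=1}^nu_i\zeta_i\pmod{\mm^{\delta+s+5t}}
\]
for some $\zeta_i\in R$. The class of the left side determines $f$, because $\ord(\Delta\rho_k)=\delta+s$ and $\deg f<5t$. The class of the right side depends only on the $\zeta_i$ modulo $\mm^{\delta+t+1}$. Hence $\dim S\le n\,d(2t+1)$.

The elements of $T_t$ of the form $fe_k$ make up a space of dimension $d(5t)-d(4t)$. The kernel of the quotient map on this space is $Se_k$, and the bound follows.
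\end{proof}

\begin{lemma}[After the cut]\label{lem:after}
Let $G\in R^q$ with $q\le M$ and $\omega(G)>t$. Then the image of the algebra $\R[G_1,\dots,G_q]$ in $R/\mm^{5t}$ has dimension at most $B(5t)^{n-1}$.
\end{lemma}

\begin{proof}
Adding zero components, we may assume $q=M\ge n$.

\emph{Step 1: a vector field along which $G$ is almost constant.}
Extend $\ord$ to $\R(x)$ by $\ord(f/g)=\ord f-\ord g$. The rational functions of nonnegative order form a discrete valuation ring $V$. All $n\times n$ minors of the $M\times n$ matrix $Y=(x_i\partial_iG_l)_{l,i}$ have order greater than $t$. The least of these orders is the sum of the orders of the $n$ diagonal entries in the Smith normal form of $Y$ over $V$. So one diagonal entry, possibly zero, has order greater than $t/n$. The corresponding basis vector $a\in V^n$ satisfies $\min_i\ord a_i=0$, and all entries of $Ya$ have order greater than $t/n$. In terms of the derivation $E=\sum_ia_ix_i\partial_i$, this says $\ord(EG_l)>t/n$. Since $E$ never lowers the order of a rational function,
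\begin{equation}\label{eq:flat}
\ord(E^sG_l)>t/n\qquad\text{for all $s\ge1$ and all $l$.}
\end{equation}

\emph{Step 2: initial exponents.}
Order $\mathbb Z^n$ first by the sum of the coordinates and then lexicographically. For a nonzero polynomial $f$, let $v(f)$ be the least exponent of a monomial of $f$. This extends to a valuation on $\R(x)$, and the coordinates of $v(f)$ add up to $\ord f$. A rational function with $v\ge0$ is the sum of a real constant, its \emph{residue}, and a function with $v>0$. Taking residues is a ring homomorphism, and functions of positive order have residue zero.

Divide $a$ by an entry with least $v$. That entry has order zero, so~\eqref{eq:flat} is preserved. Now $v(a_i)\ge0$ for all $i$, and the residues of the $a_i$ form a nonzero vector $c\in\R^n$.

For a nonzero polynomial $f$, the function $x_i\partial_if/f$ has $v\ge0$ and residue $v(f)_i$. The same then holds for every nonzero rational function. Thus $Ef/f$ has $v\ge0$ and residue $c\cdot v(f)$. In particular $E$ never lowers $v$, and $Eg$ has residue zero whenever $v(g)\ge0$. The functions $g_j=E^jf/f$ satisfy $g_{j+1}=Eg_j+g_1g_j$, so by induction
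\begin{equation}\label{eq:residue}
E^jf/f\ \text{ has $v\ge0$ and residue }\ (c\cdot v(f))^j\qquad(j\ge0).
\end{equation}

\emph{Step 3: a Wronskian.}
We claim that $c\cdot v(f)$ takes at most $B$ values as $f$ ranges over the elements of $\R[G]$ of order less than $5t$. Suppose that $f_i=h_i(G)$, for $0\le i\le B$, are such elements with distinct values. By~\eqref{eq:residue}, the residue of the matrix
\[
Z=\bigl(E^jf_i/f_i\bigr)_{0\le i,j\le B}
\]
is an invertible Vandermonde matrix. On the other hand, repeated use of the chain rule gives
\begin{equation}\label{eq:chain}
Z_{ij}=\sum_{\beta\in\mathbb N^M}\frac{(\partial^\beta h_i)(G)}{f_i}\;b_{\beta j}.
\end{equation}
Here $b_{\beta j}$ does not depend on $i$, and it is a linear combination of products of $|\beta|$ factors $E^sG_l$ with $s\ge1$. If $|\beta|\ge5n$, then $\ord b_{\beta j}>5t>\ord f_i$ by~\eqref{eq:flat}, so the corresponding term of~\eqref{eq:chain} has positive order. Deleting all these terms leaves a matrix $Z_0$ with the same residue as $Z$, whence $\det Z_0\ne0$. But there are exactly $B$ multi-indices with $|\beta|<5n$, and each contributes a matrix of rank at most one over $\R(x)$. So the $(B+1)\times(B+1)$ matrix $Z_0$ is singular. This contradiction proves the claim.

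\emph{Step 4: counting.}
By Gaussian elimination, the dimension of the image of $\R[G]$ in $R/\mm^{5t}$ is the number of distinct exponents $v(f)$ with $f\in\R[G]$ and $\ord f<5t$. By Step~3 these exponents lie on at most $B$ hyperplanes. Each hyperplane contains at most $(5t)^{n-1}$ points of $\{0,\dots,5t-1\}^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Suppose that $\mathcal N=Q_L\circ\dots\circ Q_1$ satisfies~\eqref{eq:match}. Translate the coordinates in each hidden layer so that the input $0$ produces the state $0$. Then replace each layer by the polynomial map $Q_\theta$ that agrees with it below order $5t$. This preserves~\eqref{eq:match}.

Let $G^{(\ell)}$ be the composition of the first $\ell$ layers. The map $G^{(0)}$ is the identity, so $\omega(G^{(0)})=0$. All components of $G^{(L)}$ have order at least $4t$, so $\omega(G^{(L)})>t$. Let $\ell$ be the first index with $\omega(G^{(\ell)})>t$. Write $Q_\theta$ for the $\ell$-th layer. Let $G$ be $G^{(\ell-1)}$ and let $H$ be the composition of the layers after the $\ell$-th, both with all terms of degree at least $5t$ removed. Such terms affect Jacobian minors only in order at least $5t-1>t$. Therefore
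\begin{equation}\label{eq:cut}
\omega(G)\le t<\omega(Q_\theta\circ G),\qquad H\circ Q_\theta\circ G\equiv F\pmod{\mm^{5t}}.
\end{equation}
The depth no longer appears in these conditions.

Fix one of the finitely many families $Q_\theta:\R^q\to\R^{q'}$, where $q,q'\le M$. Let $\mathcal Z$ be the set of triples $(G,\theta,H)$ that satisfy~\eqref{eq:cut} for some $F\in T_t$, where $G$ and $H$ have degree less than $5t$ and no constant term. This is a semialgebraic set, and $(G,\theta,H)\mapsto F$ is a polynomial map $\mathcal Z\to T_t$. Decompose $\mathcal Z$ into finitely many smooth manifolds~\cite[Chapter~2]{BCR}. We show that on each of them the differential of this map is nowhere onto $T_t$.

At a point $(G,\theta,H)$, put $\hat G=Q_\theta\circ G$ and $J=(H\circ Q_\theta)'(G)$. A tangent vector $(\dot G,\dot\theta,\dot H)$ is sent to
\begin{equation}\label{eq:variation}
\dot F\equiv J\dot G+\sum_{i=1}^p\dot\theta_i\,H'(\hat G)\,\frac{\partial Q_\theta}{\partial\theta_i}(G)+\dot H(\hat G)\pmod{\mm^{5t}}.
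\end{equation}
Pass to the quotient $R^\nu/(JR^q+\mm^{5t}R^\nu)$. The first term of~\eqref{eq:variation} vanishes there. The second ranges over a space of dimension at most $p$. The third lies in $\R[\hat G]^\nu$, so by Lemma~\ref{lem:after} it ranges over a space of dimension at most $\nu B(5t)^{n-1}$. The classes of all the $\dot F$ thus span a space of dimension at most
\[
p+\nu B(5t)^{n-1}<d(5t)-d(4t)-n\,d(2t+1).
\]
The entries of $JG'=(H\circ Q_\theta\circ G)'$ have order at least $4t-1$, so Lemma~\ref{lem:before} applies. It shows that the image of $T_t$ in the same quotient has dimension at least the right side. Hence the differential is not onto.

By Sard's theorem, the image of $\mathcal Z$ in $T_t$ has measure zero. It is semialgebraic, so it lies in the zero set of a nonzero polynomial~\cite[Chapter~2]{BCR}. Let $\Psi$ be the product of these polynomials over the finitely many families.
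\end{proof}

\begin{corollary}\label{cor:lower}
Fix $n\ge2$, $\nu\ge1$ and $r\ge1$. For every sufficiently large $t$, there is a map $F\in T_t$ with integer coefficients for which~\eqref{eq:match} fails for every network of width less than $n+\nu$ built from the layers \textup{(a)}, \textup{(b)}, \textup{(c)} of Section~\ref{sec:beyond}. The same is true of almost every $F\in T_t$.
\end{corollary}

\begin{proof}
Put $K=5t$. A layer of type (a) is described, around any point, by at most $M\binom{M+r}{r}$ coefficients. Below order $K$, the expansion of a layer of type (b) is a polynomial in its weights and in the Taylor coefficients of its activations, which are at most $M^2+MK$ numbers. For type (c), at most $M2^MK^{n-1}$ Taylor coefficients of the couplings suffice. The union of the three classes therefore has $O(t^{n-1})$ degrees of freedom below order $5t$. By~\eqref{eq:gamma}, this is less than $\Gamma(t)$ for large $t$. The polynomial $\Psi$ of Theorem~\ref{th:lower} is nonzero almost everywhere, and also at some integer point.
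\end{proof}

Direct and spectral triadic layers are of type (a) with $r=2$. Together with Theorem~\ref{th:upper}, this proves~\eqref{eq:main}.

\appendix

\section{Networks with a Single Input}\label{app:one}

\begin{theorem}
For both parametrizations, $N_{\min}(1,1)=2$, and $N_{\min}(1,\nu)=\nu$ for all $\nu\ge3$.
\end{theorem}

We use two classical facts. The first is the polynomial form of L\"uroth's theorem~\cite[Chapter~1]{Schinzel}: every nonconstant $F\in\R[x]^\nu$ can be written as $F_0\circ f$, with $F_0$ and $f$ polynomial and $\R(F_0)=\R(x)$. The second is that a generic linear projection maps a smooth irreducible closed curve in $\C^\nu$ birationally onto a plane curve whose singular points in $\C^2$ are nodes. The argument is that of~\cite[\S IV.3]{Hartshorne}. One first embeds the curve in $\C^3$ by a generic projection. If it is not planar, its tangents, its trisecants and its secants with coplanar tangents depend on at most one parameter, so a generic direction avoids them all.

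The proof below removes the singularities of the target curve by the standard method of affine modifications~\cite{KZ}, arranged so as to use no extra register.

\begin{proof}
At width $1$, the degree of a nonconstant network is a power of two, so $x^3$ is not represented. At width $2$, the gates $(x,y)\mapsto(x,xy+\gamma)$ implement Horner's rule. This settles $\nu=1$.

Let $\nu\ge3$. The width is at least $\nu$ by definition. Call $F\in\R[x]^\nu$ \emph{reachable} if it is obtained from $(x,0,\dots,0)$ by gates and affine maps of $\R^\nu$. By Lemma~\ref{lem:gates}, it suffices to show that every $F$ is reachable. All shears are available by Lemma~\ref{lem:shear}. Conjugating the gate $y_j\mapsto y_2y_j$ by a shear, and applying one more shear, we obtain the moves
\begin{equation}\label{eq:move}
y_j\mapsto\bigl(y_2+g(y_1)\bigr)y_j+h(y_1,y_2)\qquad(j\ge3)
\end{equation}
for all real polynomials $g$ and $h$.

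Constant maps are reachable, and so is every map that has $x$ as a component. Hence $(f(x),0,\dots,0)$ is reachable for every $f$, and by L\"uroth's theorem we may assume $\R(F)=\R(x)$. Then $\C[x]$ is the normalization of $A=\C[F]$, the coordinate ring of the curve $C=F(\C)$. We argue by induction on the finite number $\delta=\dim\C[x]/A$. Invertible real linear changes of the output preserve both $\delta$ and reachability. Every nonempty Zariski-open set of complex matrices contains such a change.

\emph{The case $\delta=0$.} Here $C$ is smooth. We may assume that $(F_1,F_2)$ is birational onto a nodal plane curve, and that the first coordinate separates the nodes. Then $\C[F_1,F_2]$ consists of the polynomials that take equal values at the two preimages $s,s'$ of each node. By interpolation, choose $g$ so that $\alpha=F_2+g(F_1)$ equals $(F_3(s)-F_3(s'))/(s-s')$ at each node. The data are symmetric under conjugation, so $g$ can be taken real. Now $F_3-\alpha x\in\R[F_1,F_2]$. One move~\eqref{eq:move} therefore produces $F$ from the reachable map $(F_1,F_2,x,F_4,\dots,F_\nu)$.

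\emph{The case $\delta>0$.} Let $z$ be a singular point of $C$, with maximal ideal $\nn\subset A$, and let $\pi=(y_1,y_2)$. After a generic linear change we may assume that:
\begin{itemize}
\item[(i)] $\pi$ is birational on $C$, and $z$ is the only point of $C$ over $\pi(z)$;
\item[(ii)] $F_1-z_1$ generates $\nn\C[x]$ locally at each point of $F^{-1}(z)$;
\item[(iii)] $y_1$ separates the singular points of $\pi(C)$, which include $\pi(z)$ and $\pi(\bar z)$.
\end{itemize}
Choose a real polynomial $g$ such that $y_2+g(y_1)$ vanishes at $\pi(z)$ and $\pi(\bar z)$, but at no other singular point of $\pi(C)$. Require also that $\alpha=F_2+g(F_1)$ generate $\nn\C[x]$ at each point of $F^{-1}(z)$. By (ii), this excludes only finitely many values of $g'(z_1)$, so $g$ exists by (iii) and Hermite interpolation.

Call a tuple $(h_3,\dots,h_\nu)$ of polynomials in $\C[y_1,y_2]$ \emph{admissible} if all the quotients
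\[
\tilde F_j=\bigl(F_j-h_j(F_1,F_2)\bigr)/\alpha
\]
are polynomials. At the zeros of $\alpha$ over $\pi(z)$ and $\pi(\bar z)$, this asks only that $h_j(\pi(z))=z_j$ and $h_j(\pi(\bar z))=\bar z_j$. The other zeros lie over smooth points of $\pi(C)$, where $\C[F_1,F_2]$ and $\C[x]$ have the same local rings. By the Chinese remainder theorem, admissible tuples exist, and their linear parts at $\pi(z)$ can be prescribed freely.

Suppose that $\tilde F_j\in A$ for all $j$ and all admissible tuples. Then, for all $j\ge3$ and $c_1,c_2\in\C$, the class of
\[
(F_j-z_j)-c_1(F_1-z_1)-c_2(F_2-z_2)
\]
in $\nn/\nn^2$ is a multiple of the class of $\alpha$. These classes span $\nn/\nn^2$. So $\dim\nn/\nn^2\le1$, which is impossible at a singular point.

The admissible tuples form an affine space that is stable under conjugation, and hence spanned by its real points. Consequently some real admissible tuple has a quotient outside $A$. The map $(F_1,F_2,\tilde F_3,\dots,\tilde F_\nu)$ then generates an algebra strictly containing $A$, so it is reachable by induction. The moves~\eqref{eq:move} turn it into $F$.
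\end{proof}

\section{Generic Targets}\label{app:generic}

The next statement is an easy case of the rectification argument of Kaliman~\cite{Kaliman} and Srinivas~\cite{Srinivas}. It parallels the use of embeddings in~\cite{Hwang}.

\begin{theorem}
Let $\nu\ge3n+1$ and $m\ge1$. Almost every polynomial map $\R^n\to\R^\nu$ of degree at most $m$ is computed by a spectral network of width $\nu$. In particular, these networks are dense in $C(X,\R^\nu)$ for every compact $X\subset\R^n$.
\end{theorem}

\begin{proof}
A generic linear map to $\C^{2n+1}$ restricts to a closed embedding on a given smooth closed $n$-dimensional subvariety of affine space~\cite{Srinivas}. Apply this to $\C^n$, embedded by the monomials of degree at most $m$. It follows that, for almost every $F$, each $x_i$ is a polynomial in $F_1,\dots,F_{2n+1}$. Taking real parts, these polynomials may be assumed real.

Starting from $(0,x)\in\R^\nu$, use shears to compute $(F_1,\dots,F_{\nu-n},x)$. Since $\nu-n\ge2n+1$, each difference $F_{\nu-n+i}-x_i$ is a polynomial in the first $\nu-n$ registers. So $n$ further shears produce $F$, and Lemmas~\ref{lem:gates} and~\ref{lem:shear} apply. Density follows from the Stone--Weierstrass theorem.
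\end{proof}

\end{document}
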